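\documentclass[paper=a4,fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\Enc}{\operatorname{Enc}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{Sampling Markov Models under Bounded Repetition: A Treewidth Dichotomy for Patterns with Few Long Cycles and Hardness for Non-Hyperfinite Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which patterns of equality constraints allow a homogeneous Markov model, given as part of the input, to be sampled efficiently.
We consider recursively enumerable classes of patterns in which each variable is repeated a bounded number of times, and we assume that \textsc{Clique} has no randomized fixed-parameter algorithm. No closure property is required of the class.
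First, we prove a dichotomy when the cycles of the quotient graph are generated by short cycles and boundedly many others: approximate sampling and approximate inference are tractable if and only if the treewidth is bounded.
This covers every superposition of boundedly many repeated or palindromic sections with bounded gaps.
We then show that both tasks are intractable for every such class that is not hyperfinite, whatever its cycles, and hence whenever the treewidth is linear in the length.
The hardness holds even for a class in which a most probable sequence can be found in polynomial time.
\end{abstract}

\section{Introduction}

Equality constraints are a simple way to give a sequence long-range structure. A theme comes back, a passage is played backwards, or two lines end on the same word.
Rivaud, Pachet and Roy showed that inference in a Markov model under such constraints is \#P-hard in general \cite{RPR,RP}.
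They also found three easy cases, namely non-crossing equalities, repeated sections and palindromic sections, all of which have quotient graphs of small treewidth.
Two questions remain. Which other patterns can be sampled? And does the answer change when sampling is not identified with exact counting, a distinction raised at the end of \cite{RP}?

These questions belong to the study of constraint problems restricted by their structure. Under the usual parameterized assumptions, and for bounded arity, three tasks are fully classified. Deciding satisfiability is tractable exactly when the cores have bounded treewidth \cite{Grohe}. Optimization is tractable exactly when the valued cores do \cite{CRZ}. Exact counting is tractable exactly when the structures themselves do \cite{DJ}.
Much less is known about approximate counting and sampling. Bulatov and \v{Z}ivn\'y \cite{BZ} proved hardness for classes that contain grids with large fans of pendant vertices, and left the general case open. Their method needs these particular graphs, whose degrees are unbounded.

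The difficulty is that a homogeneous model applies the same transition matrix everywhere. A reduction would like to give different roles to different positions. But a symmetric pattern can be folded onto a small part of itself, and the folded sequences may be at least as probable as the intended ones. Exact counting removes them by inclusion--exclusion, which does not survive approximation.

In this paper we give a reduction that never has to tell symmetric positions apart. It uses only the distance from the first position. For patterns of bounded repetition, it yields a treewidth dichotomy when there are few independent long cycles, and hardness for all classes that are not hyperfinite. We do not settle every class of bounded repetition. We also do not settle the unweighted problem of \cite{BZ}, because we use the initial distribution and very small transition probabilities.

Several ingredients are borrowed. Testing equality on coordinates of an error-correcting code is used for parameterized hardness in \cite{KLM}. States that hold a random piece of a global solution appear in \cite{Man}. Lemma~\ref{lem:channels} is a finite-energy argument of the kind used for random-cluster models \cite{Grimmett}. Section~\ref{sec:short} uses layering partitions \cite{CD} and the cycle-space argument for connectivity of boundaries \cite{Timar}, and Section~\ref{sec:hyper} starts with Baker's shifting \cite{Baker}. The new step is an optional, rewarded test whose randomness is supplied by the Markov distribution itself.

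\section{Classes of Equality Patterns}

\paragraph{Patterns:}
A Markov model consists of a finite alphabet, a rational initial distribution and a rational transition matrix. It generates a sequence $X_1,X_2,\dots$
A \emph{pattern} $\pi$ consists of a length $n$ and a set of equalities $X_i=X_j$ between positions in $\{1,\dots,n\}$. We always assume that position $n$ is equated with an earlier one, since a free tail can be generated afterwards.

The equalities partition the positions into classes. The \emph{quotient graph} $H$ is the simple graph whose vertices are these classes, two classes being adjacent when they contain consecutive positions. It is connected. The \emph{repetition} of $\pi$ is the size of its largest class. If the repetition is at most $\Delta$, then $H$ has maximum degree at most $2\Delta$. Pairwise disjoint binary equalities have repetition $2$.

\paragraph{Two tasks:}
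Fix a class $\C$ of patterns. The input is a pattern $\pi\in\C$ and a Markov model under which $\pi$ has positive probability $\prob(\pi)$.
\begin{itemize}
\item \textbf{Approximate sampling} asks for a sequence whose law is within total variation distance $1/2$ of the model conditioned on $\pi$.
\item \textbf{Approximate inference} asks for $\prob(\pi)$ within a factor $2$, with probability at least $3/4$.
\end{itemize}
An algorithm is \emph{fixed-parameter} if it runs in time $f(n)$ times a fixed polynomial in the size of the model, for some computable $f$. Every polynomial algorithm is fixed-parameter.
We call a task \emph{hard} if a randomized fixed-parameter algorithm for it gives one for \textsc{Clique}, parameterized by the size of the clique. This is the standard W[1]-complete problem \cite{DF}.

\paragraph{Two measures of a pattern:}
The cycle space of $H$ is the $\F_2$-vector space spanned by the edge sets of its cycles. We write $g_r(H)$ for the codimension of the subspace spanned by the cycles of length at most $r$. It counts the independent long cycles.

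A class is \emph{hyperfinite} if for every $\gamma>0$ there is an $s$ with the following property: in each of its quotient graphs $H$, one can delete at most $\gamma|V(H)|$ vertices so that every remaining component has at most $s$ vertices.

\begin{theorem}\label{thm:main}
Let $\C$ be a recursively enumerable class of patterns of bounded repetition. Approximate sampling and approximate inference are both hard for $\C$ in each of the following cases.
\begin{enumerate}
\item[(a)] For some fixed $r$, the ratio $\tw(H)/(1+g_r(H))$ is unbounded on $\C$.
\item[(b)] The class $\C$ is not hyperfinite.
\end{enumerate}
\end{theorem}

In a hyperfinite class we have $\tw(H)\le\gamma n+s$ for every $\gamma$, with $s$ depending only on $\gamma$. So case (b) covers every class with arbitrarily long patterns of treewidth at least $\delta n$, for a fixed $\delta>0$.
In the other direction, bounded treewidth allows exact inference and exact sampling by variable elimination \cite{KF}. Case (a) therefore gives a dichotomy.

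\begin{corollary}\label{cor:dich}
Assume that \textsc{Clique} has no randomized fixed-parameter algorithm. Let $\C$ be recursively enumerable, with bounded repetition and with $g_r$ bounded for some $r$. The following are equivalent.
\begin{enumerate}
\item The quotient graphs of $\C$ have bounded treewidth.
\item Exact inference takes polynomial time, and exact sampling takes expected polynomial time.
\item Approximate sampling has a fixed-parameter algorithm.
\item Approximate inference has a randomized fixed-parameter algorithm.
\end{enumerate}
\end{corollary}

\paragraph{Superposed sections:}
A \emph{section of stride $\sigma$} is a list of equalities $X_{i_t}=X_{j_t}$ with $|i_{t+1}-i_t|\le\sigma$ and $|j_{t+1}-j_t|\le\sigma$ for all $t$. Repeated and palindromic sections with bounded gaps are of this form. So are repeats with ornaments or at a different speed.

If $\pi$ is a union of $g$ sections of stride $\sigma$, then $g_{2\sigma}(H)\le g$. To see this, draw the positions as a path and the equalities as chords. Each chord closes one cycle with the path, and these cycles span the cycle space. For consecutive chords of a section, the two cycles differ by a closed walk with at most $2\sigma$ path edges. Contracting the chords maps this cycle space onto that of $H$, which proves the bound.
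Hence Corollary~\ref{cor:dich} applies to all patterns of bounded repetition made of boundedly many sections of bounded stride.

Two examples show what the theorem adds.
\begin{itemize}
\item \textbf{An interleaved repeat.} Impose $X_{2i}=X_{2i+2L+1}$ for $1\le i\le 2L^2$. This is one section of stride $2$, and its equalities are disjoint. The class $v_i$ of position $2i$ is adjacent to $v_{i+L}$ and $v_{i+L+1}$, so the vertices $v_{1+xL+y(L+1)}$ with $0\le x,y<L$ form a grid. This class is hard. The tractability of a repeated section thus depends on its two passages not being interleaved.

\item \textbf{A cone, where optimization is easy.} Level $0$ is a root, and level $t$ is $\mathbb{Z}/2^{t+1}\mathbb{Z}$ for $1\le t\le L$. Join the root to all of level $1$. Join vertex $i$ of level $t$ to the vertices $2i-1,2i,2i+1,2i+2$ of level $t+1$. Take the pattern of a closed walk from the root that uses each edge once in each direction. Its repetition is at most $7$.

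Each vertex beyond level $1$ has two neighbours on the previous level, and these have a common neighbour one level earlier. The resulting $4$-cycles form a basis, so $g_4=0$. Two consecutive levels form a connected ring, and many disjoint rings are crossed by many disjoint paths $i,2i,4i,\dots$ So the treewidth is unbounded and the class is hard.

Yet a most probable sequence is easy to find. Given an assignment, choose a random path from the root to level $L$, and copy the value of each path vertex to its whole level. The path uses a uniform edge between any two consecutive levels, so the expected log-probability is unchanged. Some optimal assignment is therefore constant on levels, and dynamic programming along the levels finds it.
\end{itemize}

\section{Hardness of Approximate Sampling and Inference}

We first show that a homogeneous model can simulate any model that depends on the distance from the first position. We then give a sufficient condition for hardness, and verify it in the two cases of Theorem~\ref{thm:main}.

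\subsection{Models that depend on the level}

The \emph{root} of $H$ is the class of position $1$, and the \emph{level} of a vertex is its distance from the root. A \emph{parent} of $v$ is a neighbour of $v$ whose level is one less. Every vertex other than the root has a parent. An \emph{ancestor} of $v$ is a vertex reached from $v$ by zero or more steps to a parent. We picture the root at the top.

A \emph{levelled system} gives a set of labels for each level, a positive integer weight for each label, and a symmetric reflexive compatibility relation between labels of equal or consecutive levels. A labelling of $H$ is \emph{valid} if each vertex has a label of its own level and adjacent labels are compatible. Its weight is the product of the weights of its labels. Let $Z$ be the total weight of the valid labellings, and let $q$ be the sum of the weights of all labels.

\begin{lemma}\label{lem:levels}
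Given $\pi$ and a levelled system with $Z\ge1$, one can build, in time polynomial in $n$ and $q$, a Markov model and a rational $c>0$ such that
\[
cZ\le\prob(\pi)\le1.01\,cZ .
\]
Conditioned on $\pi$, the sequence encodes a valid labelling with probability at least $0.99$. Given that it does, this labelling is drawn in proportion to its weight.
\end{lemma}

\begin{proof}
Replace a label of weight $\omega$ by $\omega$ letters, and start uniformly among the letters of level $0$. Put $\Lambda=100q^n$. From a letter $x$, move to each compatible letter $y$ of level $t$ with probability $\Lambda^{t-n}/q$. Send the remaining probability into a deterministic cycle of $n$ new letters.
A sequence that enters this cycle ends on a letter it has not used before, so it violates $\pi$.

A sequence that satisfies $\pi$ therefore assigns a letter to each vertex of $H$. Levels of consecutive letters differ by at most one, so the level of the letter at $v$ is at most the level of $v$. Exactly $Z$ sequences have equality everywhere, and they all have the same computable probability $c$. Each of the at most $q^n$ others has probability at most $c/\Lambda$.
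\end{proof}

\subsection{A sufficient condition}

Fix the repetition bound $\Delta$ and a clique size $k\ge2$, and put $h=\binom k2$.

\paragraph{Frames:}
A \emph{frame} consists of disjoint sets $W_0,W_1,\dots,W_h$ of vertices. The set $W_i$ is the union of $w_i\ge1$ consecutive levels, and $W_{i+1}$ lies immediately above $W_i$. We call $W_0$ the \emph{floor} and the other sets \emph{windows}. A \emph{block} of a window is a component of the subgraph it induces.

For $1\le i\le h+1$, the \emph{zone} $V_i=W_0\cup\dots\cup W_{i-1}$ has $d_i=w_0+\dots+w_{i-1}$ levels. A subset of a zone is \emph{closed} if, with each vertex, it contains all parents of that vertex in the zone. For $Y\subseteq W_0$, let $b_i(Y)$ be the number of blocks of $W_i$ that contain an ancestor of a vertex of $Y$.

\paragraph{Constants:}
To a number $d$ of levels we attach three constants. The first is $A=(2\Delta)^{2d+1}$, which bounds the size of a ball of radius $2d$. The second, $\lambda$, is the largest of $1/2,1/4,1/8,\dots$ such that
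\begin{equation}\label{eq:lambda}
4A\lambda\log_2(1/\lambda)+2^{k+1}\lambda\le\frac1{h+1}.
\end{equation}
The third is
\[
\varepsilon=\frac{\theta}{A\,2^{A}},\qquad\text{where }\theta=(\lambda\,16^{-\Delta})^{A}.
\]
We write $A_i,\lambda_i,\theta_i,\varepsilon_i$ for the values at $d=d_i$, and we put
\[
K_i=4/\varepsilon_i,\qquad s=\lceil(2h+2)/\varepsilon_{h+1}\rceil .
\]
Note that $K_i$ depends on $w_0,\dots,w_{i-1}$, but not on $w_i$ or on the higher windows.

\begin{definition}
A set $Y\subseteq W_0$ is \emph{rich} if, after deleting any set of at most $\sum_{i=1}^hK_i\,b_i(Y)$ vertices from $H[Y]$, some component has at least $s$ vertices.
\end{definition}

\begin{proposition}\label{prop:rich}
Let $\C$ be recursively enumerable, with repetition at most $\Delta$. Suppose that for every $k$, some pattern of $\C$ has a frame with a rich set. Then approximate sampling and approximate inference are hard for $\C$.
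\end{proposition}

The rest of this subsection proves the proposition.
Let $(G,k)$ be an instance of \textsc{Clique}. By enumeration we find a pattern, a frame and a rich set $Y$, in time depending only on $k$. After adding isolated vertices, we may assume that $G$ has vertex set $\F_2^\ell$, and that $N=2^\ell$ exceeds any given computable function of $k$. We use this freedom without further comment.

Put $m=8\ell$. Let $\Enc:\F_2^\ell\to\F_2^m$ be a linear map under which distinct words differ in at least $m/4$ coordinates. There are at most $2^{0.82m}$ words of weight less than $m/4$, so the greedy Gilbert--Varshamov construction finds such a map in time $N^{O(1)}$. List the pairs of elements of $\{1,\dots,k\}$ as $\{\alpha_i,\beta_i\}$ for $1\le i\le h$.

The idea is as follows. Each block of $W_i$ guesses the edge of the clique between indices $\alpha_i$ and $\beta_i$. No vertex of $H$ can store all $h$ guesses, since the alphabet would have size $N^{\Omega(k)}$. Instead, a sparse random set of code coordinates travels down to the floor. A floor vertex may volunteer to test these coordinates, and it is then rewarded. The reward is too small to pay for a dishonest test. The rewards of many honest tests together pay for guessing a clique.

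\paragraph{The labels:}
Levels outside the frame have one blank label, of weight $1$ and compatible with all labels. Inside the frame, a labelling consists of the following data.
\begin{enumerate}
\item \textbf{Guesses.} Each vertex of a window holds a pair $(x,x')\in(\F_2^\ell)^2$. Adjacent vertices of the same window hold the same pair, so guesses are constant on blocks.

\item \textbf{Channels.} For $1\le i\le h+1$ and $1\le c\le m$, there is a closed set $U_{i,c}\subseteq V_i$. Each vertex records which of these sets contain it.

\item \textbf{Coupling bits.} Let $i\le h$. Each vertex of $U_{i,c}$ carries two bits on channel $(i,c)$. Each vertex of $W_i$ with guess $(x,x')$ is deemed to carry $(\Enc(x)_c,\Enc(x')_c)$ on that channel. Adjacent vertices that both carry bits on a channel carry the same bits.

\item \textbf{Flags.} A closed set $F\subseteq V_{h+1}$ of vertices is flagged. The guess of a flagged vertex must be a pair of adjacent vertices of $G$.

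\item \textbf{Test bits.} Put $I_j=\bigcup_{i\ge j}\{\alpha_i,\beta_i\}$ for $j\ge1$, and $I_0=I_1=\{1,\dots,k\}$. Each flagged vertex of $W_j\cap U_{h+1,c}$ carries a vector $y\in\F_2^{I_j}$ on channel $(h+1,c)$. This vector extends the vector of each of its parents in the frame. If $j\ge1$ and the vertex has guess $(x,x')$, then $y_{\alpha_j}=\Enc(x)_c$ and $y_{\beta_j}=\Enc(x')_c$.
\end{enumerate}
Every condition involves one vertex or two adjacent vertices, and depends only on their labels and levels. The weight of a labelling is
\begin{equation}\label{eq:weight}
R^{|F\cap W_0|}\prod_{i=1}^{h+1}\prod_{c=1}^m\lambda_i^{|U_{i,c}|},
\qquad R=2^{\lfloor\varepsilon_{h+1}\ell\rfloor}.
\end{equation}
Finally we impose \emph{caps}: for each $i$, a vertex lies in at most $M_i=\lfloor4A_i\lambda_im\rfloor$ of the sets $U_{i,c}$.

Given the guesses, the flags and the sets $U_{i,c}$, there is at most one valid choice of all the bits. Indeed, each bit is either prescribed by a guess or copied from a parent.

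\paragraph{Complexity:}
The weight \eqref{eq:weight} is a product over vertices. Multiplying the weight of each label in $V_i$ by $\lambda_i^{-M_i}$ makes all label weights integers. It changes all labellings by one common factor, which we leave out below.
For each $i$, the possible channel sets and bits of a vertex have total weight at most
\[
\lambda_i^{-M_i}(1+2^k\lambda_i)^m\le2^{m/(h+1)},
\]
by \eqref{eq:lambda}. The labels of one level thus have total weight at most $2N^2R\,2^m\le2N^{11}$. The exponent does not depend on $k$, so Lemma~\ref{lem:levels} builds the Markov model in fixed-parameter time.

\paragraph{Two estimates on channels:}
Both will be used for coupling channels and for test channels.

\begin{lemma}\label{lem:channels}
Consider a zone with $d$ levels and constants $A,\lambda,\theta,\varepsilon$.
\begin{enumerate}
\item[(i)] Let $(U_1,\dots,U_m)$ be random closed sets. Suppose that adding a closed set of at most $A$ vertices to one $U_c$ multiplies the probability of the tuple by at least $\theta$. Let $t$ vertices $v$ be given, each with a closed set $Q(v)$ within distance $d$ of $v$ and with at least $m/4$ designated channels. The probability that $Q(v)\not\subseteq U_c$ for every $v$ and every channel $c$ designated for $v$ is at most $N^{-\varepsilon t}$.
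\item[(ii)] Let $U$ be drawn in proportion to $\lambda^{|U|}$ from a family of closed sets that contains all closed subsets of its members. Then $\prob(v\in U)\le2A\lambda$ for every $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose greedily at least $t/A$ of the vertices so that their sets $Q(v)$ are pairwise disjoint. Examine the resulting pairs $(v,c)$ one at a time. There are at least $mt/(4A)$ of them.

Let $E$ be the event that all earlier inclusions fail. Adding $Q(v)$ to $U_c$ preserves $E$, makes the current inclusion hold, and is at most $2^A$-to-one. So, given $E$, the current inclusion holds with probability at least $p=\theta2^{-A-1}$. All inclusions fail with probability at most
\[
(1-p)^{mt/(4A)}\le2^{-2p\ell t/A}=N^{-\varepsilon t}.
\]

(ii) Removing from $U$ all vertices that have $v$ as an ancestor leaves a member of the family. If $v\in U$, the removed set is a nonempty subset of a fixed set of at most $A$ vertices. Hence $\prob(v\in U)\le(1+\lambda)^A-1\le2A\lambda$, where we use $A\lambda\le1$.
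\end{proof}

\paragraph{The caps are harmless:}
Fix the guesses and the flags, and ignore the caps. The channels are then independent, and each is distributed as in Lemma~\ref{lem:channels}(ii). By Chebyshev's inequality, a given cap is exceeded with probability at most $1/(2A_i\lambda_im)$. For large $N$, the caps therefore keep at least half of the weight, whatever the guesses and flags.

Let $Z_0$ be the total weight of the labellings with no flags and no caps. We have $Z_0=Bz^m$. Here $B$ is the total weight of the guesses and coupling channels, and $z=\sum_U\lambda_{h+1}^{|U|}$, summed over the closed subsets of $V_{h+1}$.

\paragraph{Dishonest tests do not pay:}
A flagged floor vertex $v$ \emph{shows a clique} if there are $x_1,\dots,x_k$ such that, for each $i$, every ancestor of $v$ in $W_i$ has guess $(x_{\alpha_i},x_{\beta_i})$. These ancestors are flagged, so $x_1,\dots,x_k$ do form a clique of $G$.
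We claim that
\begin{equation}\label{eq:sound}
\text{the labellings in which no vertex shows a clique weigh at most }2^nZ_0 .
\end{equation}

Fix the guesses, the coupling channels and the flags of such a labelling, and put $t=|F\cap W_0|$. Each $v\in F\cap W_0$ has two guesses among its ancestors that give different vertices $x\ne x'$ to the same index. Designate for $v$ the channels $c$ with $\Enc(x)_c\ne\Enc(x')_c$. On such a channel $v$ cannot lie in $U_{h+1,c}$, since it would inherit two different values of one test bit.

Let $Q(v)$ be the set of ancestors of $v$ in the frame. Apply Lemma~\ref{lem:channels}(i) to independent closed sets drawn in proportion to $\lambda_{h+1}^{|U|}$. It shows that the test channels have total weight at most $z^mN^{-\varepsilon_{h+1}t}$. The reward is $R^t\le N^{\varepsilon_{h+1}t}$. Summing over the guesses, the coupling channels and the at most $2^n$ flag sets proves \eqref{eq:sound}.

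\paragraph{Nearby guesses agree:}
Let $\mu$ be the distribution of the guesses and coupling channels, with no flags and no caps. Call $v\in Y$ \emph{torn in $W_i$} if the ancestors in $W_i$ of $v$ and of its neighbours in $Y$ do not all hold the same guess. We claim that
\begin{equation}\label{eq:torn}
\mu\bigl(\text{more than }K_i\,b_i(Y)\text{ vertices are torn in }W_i\bigr)\le N^{-2}.
\end{equation}

Under $\mu$, the probability of $(U_{i,1},\dots,U_{i,m})$ is proportional to $\prod_c\lambda_i^{|U_{i,c}|}$ times the number of valid choices of guesses in $W_i$ and coupling bits. These choices are the solutions of a homogeneous linear system over $\F_2$. Adding at most $A_i$ vertices to one channel adds some unknowns and at most $4\Delta A_i$ equations. It therefore divides the number of solutions by at most $16^{\Delta A_i}$. So the hypothesis of Lemma~\ref{lem:channels}(i) holds.

Put $b=b_i(Y)\ge1$. Fix guesses $\rho$ on the $b$ blocks concerned, and suppose that they tear $t>K_ib$ vertices. For a torn vertex $v$, let $Q(v)$ consist of the ancestors in $V_i$ of $v$ and of its neighbours in $Y$. This set is closed and connected, and it is adjacent to two blocks whose guesses in $\rho$ differ. Designate the channels, at least $m/4$ in number, on which these two guesses give different bits. If $Q(v)\subseteq U_{i,c}$ for a designated channel $c$, the guesses cannot be $\rho$.

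Hence $\rho$ has probability at most $N^{-\varepsilon_it}\le N^{-4b}$. A union bound over the $N^{2b}$ choices of $\rho$ gives \eqref{eq:torn}.

\paragraph{Honest tests pay:}
Suppose that $G$ has a clique $x_1,\dots,x_k$. By \eqref{eq:torn}, with probability at least $1/2$ there are at most $\sum_iK_ib_i(Y)$ torn vertices in all. Since $Y$ is rich, it then contains a connected set $T$ of at least $s$ vertices, none of them torn. In each window, all ancestors of $T$ hold the same guess. There are at most $2^n$ possible sets $T$. So for some fixed $T$ with $|T|\ge s$, this last event has probability at least $2^{-n-1}$.

The distribution $\mu$ is invariant under adding a fixed pair to all guesses in $W_i$, and its encoding to the corresponding coupling bits. This can be done separately in each window. So with probability at least $2^{-n-1}N^{-2h}$, all ancestors of $T$ in $W_i$ hold $(x_{\alpha_i},x_{\beta_i})$, for every $i$.

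In that event, flag all ancestors of $T$ in the frame. Every choice of test channels is valid, with test bits $y_a=\Enc(x_a)_c$. The reward is at least $R^s\ge2^{-s}N^{2h+2}$. Taking the caps into account, the total weight $Z$ satisfies
\begin{equation}\label{eq:complete}
Z\ge\tfrac12\cdot2^{-n-1}N^{-2h}\cdot2^{-s}N^{2h+2}\,Z_0\ge100\cdot2^nZ_0
\end{equation}
for large $N$.

\paragraph{Deciding \textsc{Clique}:}
If $G$ has a $k$-clique, then by \eqref{eq:sound}, \eqref{eq:complete} and Lemma~\ref{lem:levels}, the conditioned sequence shows one with probability at least $0.98$. An approximate sampler finds one with probability at least $0.48$, and we can check its output. So approximate sampling is hard.

For inference, let $Z'$ be the total weight of the same system with flags forbidden, so that $Z_0/2\le Z'\le Z_0$. Without a $k$-clique, $Z/Z'\le2\cdot2^n$ by \eqref{eq:sound}. With one, $Z/Z'\ge100\cdot2^n$ by \eqref{eq:complete}. Apply approximate inference to the two Markov models, taking medians to reduce the failure probability. This gives $Z/Z'$ within a factor $5$, which separates the two cases. Proposition~\ref{prop:rich} is proved. \qed

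\subsection{The case of few long cycles}\label{sec:short}

We prove Theorem~\ref{thm:main}(a). Write $g=g_r(H)$. Let $L_t$ be the set of vertices of level $t$, and let $H_{\ge t}$ be the subgraph induced by the levels $t,t+1,\dots$

\begin{lemma}\label{lem:blocks}
Each component $\Phi$ of $H_{\ge t}$ contains at most $g+1$ components of the subgraph $H[L_t\cup\dots\cup L_{t+r}]$. Moreover, some choice of $t$ and $\Phi$ has $|\Phi\cap L_t|>\tw(H)/2$.
\end{lemma}

\begin{proof}
The first claim is clear for $t=0$. For $t\ge1$, let $B_1,\dots,B_q$ be the components in question. Each of them meets $L_t$. Map an element of the cycle space to the vector in $\F_2^q$ whose $j$-th entry is the parity of its number of edges between $L_{t-1}$ and $B_j$.

A cycle of length at most $r$ that meets $L_{t-1}$ never goes below level $t+r$. Each of its excursions into $H_{\ge t}$ thus enters and leaves through the same component. So every cycle of length at most $r$ maps to zero, and the map has rank at most $g$.

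For $j\ne j'$, join $B_j\cap L_t$ to $B_{j'}\cap L_t$ by a path in $\Phi$, and close it by two shortest paths to the root. This closed walk maps to the sum of the $j$-th and $j'$-th unit vectors. So the rank is at least $q-1$.

For the second claim, the pairs $(t,\Phi)$ form a tree, in which the parent of $(t,\Phi)$ is the pair $(t-1,\Phi')$ with $\Phi\subseteq\Phi'$. The bags $(\Phi\cap L_t)\cup(\Phi'\cap L_{t-1})$, together with the bag $L_0$, form a tree decomposition of $H$. One of them has more than $\tw(H)$ vertices.
\end{proof}

Given $k$, set $w_0=\dots=w_h=r+1$. This fixes $s$ and $K=\sum_iK_i$. Choose a pattern of $\C$ for which $\tw(H)/(g+1)$ is very large, and take $t$ and $\Phi$ from the second claim of Lemma~\ref{lem:blocks}. Since $|L_t|\le(2\Delta)^t$, there is room for $h$ windows above level $t$. Let the floor start at level $t$, and put $Y=\Phi\cap W_0$.

By Lemma~\ref{lem:blocks}, the graph $H[Y]$ has at most $g+1$ components. Let $t'$ be the top level of $W_i$. The ancestors of $Y$ in $W_i$ all lie in the component of $H_{\ge t'}$ that contains $\Phi$, so $b_i(Y)\le g+1$ as well.

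Deleting at most $K(g+1)$ vertices from $H[Y]$ leaves more than $\tw(H)/2-K(g+1)$ vertices. They lie in at most $(g+1)(1+2\Delta K)$ components. If $\tw(H)/(g+1)$ is large enough, one of these has at least $s$ vertices. So $Y$ is rich, and Proposition~\ref{prop:rich} applies. \qed

\subsection{The non-hyperfinite case}\label{sec:hyper}

We prove Theorem~\ref{thm:main}(b). Let $\gamma>0$ be a value for which the definition of hyperfiniteness fails.

\paragraph{Choosing the windows:}
Given $k$, define in turn
\[
w_0=\lceil4/\gamma\rceil,\qquad w_i=\lceil4hK_id_i/\gamma\rceil\quad(1\le i\le h).
\]
This is not circular, because $K_i$ and $d_i$ depend only on $w_0,\dots,w_{i-1}$. Choose an integer $S$ that is at least $s$, at least $(2\Delta)^{d_{h+1}+1}$, and at least $4hK_iw_i/\gamma$ for every $i$.
Take a pattern of $\C$ whose quotient graph $H$, with vertex set $V$, cannot be broken into components of at most $S$ vertices by deleting at most $\gamma|V|$ vertices.

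The levels in some residue class modulo $w_0+1$ contain at most $\gamma|V|/4$ vertices. Deleting them splits $H$ into slabs of at most $w_0$ consecutive levels, with no edges between different slabs. Let $t_j$ be the top level of slab $j$. Let $Y_j$ be the union of the components of slab $j$ that have more than $S$ vertices.

The first $d_{h+1}$ levels contain at most $S$ vertices. So whenever $Y_j$ is nonempty, there is room for a frame whose floor is slab $j$. We consider only such $j$, and write $W_i^j$ for the windows of this frame.

\paragraph{Counting the blocks:}
We claim that for each $i$,
\begin{equation}\label{eq:blocks}
\sum_jb_i(Y_j)\le\Bigl(\frac{w_i}S+\frac{d_i}{w_i}\Bigr)|V| .
\end{equation}
A vertex lies in $W_i^j$ for at most $w_i$ values of $j$. So the blocks with more than $S$ vertices contribute at most $w_i|V|/S$ to the sum.

Now consider a block of $W_i^j$ that has at most $S$ vertices and contains an ancestor of a vertex of $Y_j$. It contains a path with one vertex on each of the $w_i$ levels of the window, all of them ancestors of that vertex. Charge the block to the vertices of this path.

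Suppose that a vertex $x$ is charged for both $j$ and $j'$, with $t_{j'}-t_j\ge d_i$. The window $W_i^{j'}$ contains $x$, which lies above slab $j$. The bottom level of this window is
\[
t_{j'}-(d_i-w_0)-1\ \ge\ t_j+w_0-1 .
\]
So it contains all of slab $j$, as well as a descending path from $x$ to $Y_j$. The block of $x$ in $W_i^{j'}$ then contains a component of $Y_j$ and has more than $S$ vertices. This contradicts the fact that $x$ is charged for $j'$.

Each vertex is thus charged at most $d_i$ times, while each small block charges $w_i$ vertices. This proves \eqref{eq:blocks}.

\paragraph{Finding a rich set:}
By \eqref{eq:blocks} and the choice of $w_i$ and $S$,
\[
\sum_j\sum_{i=1}^hK_i\,b_i(Y_j)\le\gamma|V|/2 .
\]
If no $Y_j$ were rich, deleting at most this many further vertices would break every $Y_j$ into components with fewer than $s\le S$ vertices. We would then have deleted at most $3\gamma|V|/4$ vertices and left only components of at most $S$ vertices, contrary to the choice of $H$. So some $Y_j$ is rich, and Proposition~\ref{prop:rich} completes the proof of Theorem~\ref{thm:main}. \qed

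\section{Conclusion}

We have studied the sampling of homogeneous Markov models under recursively enumerable classes of equality patterns of bounded repetition, assuming that \textsc{Clique} has no randomized fixed-parameter algorithm.
When the patterns have boundedly many independent long cycles, treewidth is the exact boundary, and approximation makes no new class tractable. This includes all superpositions of boundedly many sections of bounded stride. Whatever the cycles, a tractable class must be hyperfinite.

We have not proved that bounded treewidth is necessary for every class of bounded repetition. The remaining classes are hyperfinite and satisfy $\tw(H)=O_r(1+g_r(H))$ for every $r$, as can happen when the equalities are separated by long free passages.
Our reduction also needs a growing alphabet and the initial distribution of the model. Whether a similar argument applies to unweighted homomorphisms without a distinguished vertex remains open.

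\end{document}
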